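# On Inactive Mixed Constraints That Cannot Be Ignored

Claude

*Autonomous unpublished manuscript*

**Abstract**—Known necessary conditions for optimal control problems with a nonregular mixed constraint contain a purely finitely additive multiplier. When the constraint is inactive at almost every time, one may expect the classical adjoint equation to survive almost everywhere. We show that this is false, even for global minimizers. For $\dot x=u$, a polynomial constraint and a Lagrangian of class $C^{1,\alpha}$ with any $\alpha<1$, the classical equations can fail at almost every time. For $\alpha=1$ they hold almost everywhere, provided the constraint satisfies a half-space condition and the optimal control is approximately differentiable almost everywhere. Our example has both properties, so the threshold is exact. For general controllable linear systems no smoothness suffices: with polynomial data, the equations can fail for every global minimizer on a set of measure arbitrarily close to one.

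## I. INTRODUCTION

Mixed constraints $g(t,x,u)\le 0$ have accompanied the Pontryagin Maximum Principle since its early days. For regular constraints the multiplier is a function and the costate is absolutely continuous; see [4]. Regularity is lost at the *phase points*, where $g=0$ and $g_u=0$. Their study goes back to Dubovitskii and Milyutin (see [5]).

Becerril and de Pinho [2], [3] treat phase points by means of an additional multiplier, a pure charge in $(L^\infty)^*$. Dmitruk and Osmolovskii [6] use instead a Borel measure, carried by the times at which the closure in measure of the process contains a phase point. Neither multiplier refers only to the value of the control at a given time.

It is natural to ask whether this matters outside a null set of times. The simplest test is a minimizer along which $g<0$ almost everywhere. Does it satisfy the equations of the unconstrained problem almost everywhere? By [6], it does if the constraint is regular, if it is a pure state constraint, or if the control is piecewise continuous.

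The examples known to us point the same way. The unavoidable charge in [3, Example 4.3], revisited in [1], sits at one instant. The measures in the examples of [6] live where the constraint is active. Valadier [14] and Hensgen [8] constructed pure charges that agree with Lebesgue measure on continuous functions, but we know of no earlier global minimizer that requires such a charge.

In this paper we give three results on minimizers along which a polynomial constraint is inactive almost everywhere.

- For $\dot x=u$ in the plane and a Lagrangian of class $C^{1,\alpha}$, $\alpha<1$, the unique global minimizer can violate the classical equations almost everywhere. With a longer chain of integrators this happens for any finite smoothness (Theorem 4.2).
- For a controllable linear system and a polynomial Lagrangian, every global minimizer can violate them on a set of measure arbitrarily close to one. All multipliers are then normal, and the pure charge is forced to act as Lebesgue measure on that set (Theorem 5.5).
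- For $\dot x=u$ and a Lagrangian of class $C^{1,1}$, the equations hold at almost every point of approximate differentiability of the control. Here we assume $W^{1,1}$-local minimality and a half-space condition at phase points (Theorem 6.2).

The two examples show that neither the smoothness nor the restriction on the dynamics can be removed from the third result.

Section II recalls the necessary conditions, and Section III contains two auxiliary lemmas. The examples occupy Sections IV and V. The positive result is proved in Section VI, and we close with some open questions.

Throughout, $m$ is Lebesgue measure, $|Q|$ is the length of an interval $Q$, and $\varphi^+=\max(\varphi,0)$. Gradients and costates are row vectors. A bar denotes evaluation along $(t,\bar x(t),\bar u(t))$. The classes $C^{r,\alpha}$ are understood locally. The positive constants $c,C$ may change from line to line.

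## II. NECESSARY CONDITIONS FOR MIXED CONSTRAINTS

We consider the problem of [2], with $C^1$ data and scalar $g$:

$$
(P)\quad\begin{cases}
\text{Minimize } J=\int_0^1L(t,x,u)\,dt\ \text{ over }(x,u)\in W^{1,1}\times L^\infty\\
\text{such that } \dot x=f(t,x,u),\quad g(t,x,u)\le0\ \text{ a.e.},\quad x(0)=x_0 .
\end{cases}
$$

A *charge* is a bounded, finitely additive function of measurable sets that vanishes on null sets. A charge $\zeta\ge0$ is *pure* if it dominates no nonzero nonnegative measure. This is the case when it is concentrated on sets of arbitrarily small Lebesgue measure. Its *trace* is the Borel measure $\mu$ with $\int\varphi\,d\mu=\int\varphi\,d\zeta$ for all continuous $\varphi$.

**Theorem 2.1:** ([2, Theorem 5.5 and (14)–(17)]; see also [1, Theorem 2.6].) For a local minimizer $(\bar x,\bar u)$ there are $\lambda_0\ge0$, an integrable $z\ge0$, a pure charge $\zeta\ge0$, and a function $\lambda$ of bounded variation, right-continuous on $(0,1)$ with $\lambda(1)=0$, such that

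- (NT) $\lambda_0+\|z\|_1+\zeta([0,1])>0$;
- (CS) $z\bar g=0$ a.e., and $\zeta\{|\bar g|+|\bar g_u|>\delta\}=0$ for all $\delta>0$;
- (SE) $-d\lambda=(\lambda\bar f_x+\lambda_0\bar L_x+z\bar g_x)\,dt+d\beta$;
- (SC) $\lambda\bar f_u+\lambda_0\bar L_u+z\bar g_u=0$ a.e.

Here $\int\varphi\,d\beta=\int\varphi\,\bar g_x\,d\zeta$ for all continuous $\varphi$.

We call $(\lambda_0,\lambda,z,\zeta)$ a *multiplier*, and we call it *normal* if $\lambda_0>0$. If $\bar g<0$ a.e., then $z=0$. The question is whether we then have, almost everywhere,

$$
-\dot\lambda=\lambda\bar f_x+\lambda_0\bar L_x,\qquad 0=\lambda\bar f_u+\lambda_0\bar L_u .\tag{E}
$$

This is a weak requirement, since it allows $\lambda$ an arbitrary singular part. Our examples violate it in the following strong sense.

**Definition 2.2:** We say that (E) *fails on* a set $K$ if, for every real $\lambda_0$ and every function $\lambda$, we have $(\lambda_0,\lambda(t))=0$ at almost every $t\in K$ at which $\lambda$ is differentiable and (E) holds.

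## III. ON CHAINS OF INTEGRATORS

Both examples contain states $y_1=y,y_2,\dots,y_k$ and a control $v$ with

$$
\dot y_j=y_{j+1}\ (j<k),\qquad \dot y_k=v,\qquad y_j(0)=0 .\tag{1}
$$

These variables occur in no other state equation. Note that $|y|\le\|v\|_1$.

**Lemma 3.1:** Suppose that $\bar L_v=0$ and $\bar L_{y_j}=0$ for $j\ge2$. Then $\lambda_{y_1}=\dots=\lambda_{y_k}=0$ and $\lambda_0\bar L_y=0$ at almost every time at which (E) holds.

**Proof:** At such times, apart from a null set, $\lambda_{y_k}=0$, $-\dot\lambda_{y_j}=\lambda_{y_{j-1}}$ for $j\ge2$, and $-\dot\lambda_{y_1}=\lambda_0\bar L_y$. A function has a nonzero derivative at no more than countably many of its zeros. Apply this fact $k$ times. ∎

**Lemma 3.2:** Given $k$ and $c_0>0$, there is an integer $l$ with the following property. Let $0\le\omega\le1$ have mean at least $c_0$ on an interval $Q$. Let $y\in W^{k,1}(Q)$ and $\eta\ge0$. If each of the $2^l$ equal parts of $Q$ contains a point where $y\ge-\eta$, then

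$$
\int_Q\omega y\ \ge\ -|Q|\Big(\eta+2|Q|^{k-1}\int_Q|y^{(k)}|\Big).
$$

**Proof:** First let $y$ be a polynomial of degree less than $k$, let $\eta=0$, and rescale to $Q=[0,1]$. If no $l$ works, there are counterexamples $(y^l,\omega^l)$ with $\|y^l\|_\infty=1$. Along a subsequence, $y^l\to y^*$ uniformly and $\omega^l\to\omega^*$ weakly*. Then $y^*\ge0$ and $\int\omega^*y^*\le0$. This is impossible, since $y^*$ has finitely many zeros and $\int\omega^*\ge c_0$.

In general, $y$ differs from a Taylor polynomial $\pi$ by at most $T=|Q|^{k-1}\int_Q|y^{(k)}|$. Apply the first case to $\pi+\eta+T$. ∎

## IV. AN EXAMPLE WITH FAILURE ALMOST EVERYWHERE

Fix integers $k,r\ge1$ and $\alpha\in(0,1)$ with $a:=r+\alpha<2k$. Define $\eta>0$ by

$$
1+2\eta=\min\Big\{2,\frac{2k+1}{a+1}\Big\}.
$$

For $j\ge0$ put

$$
A_j=\{t\in[0,1]:\operatorname{dist}(t,2^{-j}\mathbb Z)\le2^{-j(1+\eta)}\}.
$$

We have $A_0=[0,1]$ and $\sum_j m(A_j)<\infty$. Hence almost every $t$ has a largest index $j(t)$ with $t\in A_{j(t)}$. Set

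$$
\bar w(t)=2^{-j(t)},\qquad\bar\xi(t)=\int_0^t\bar w .
$$

Then $0<\bar w\le1$ a.e., and $\bar w\le2^{-j}$ a.e. on $A_j$.

We penalize departure from a prescribed graph, a familiar device (see, for example, [7]). Let $\Gamma$ be the graph of $\bar\xi$. By [12, Chapter VI, Theorem 2], there is a function $\Delta$ comparable to $\operatorname{dist}(\cdot,\Gamma)$ and smooth off $\Gamma$, whose derivatives of order $j$ are $O(\operatorname{dist}(\cdot,\Gamma)^{1-j})$. Thus $\Delta^a\in C^{r,\alpha}$. Since $\bar\xi$ is Lipschitz, $\Delta(t,\xi)\ge c|\xi-\bar\xi(t)|$ for $t\in[0,1]$.

The dynamics are (1) together with $\dot\xi=w$, $\xi(0)=0$. The controls are $v$ and $w$. For an integer $M\ge k/\eta$, and a constant $\Lambda$ to be chosen, let

$$
g=-y-w^{2M},\qquad L=y+\Lambda\big(v^2+\Delta(t,\xi)^a+\operatorname{dist}(w,[0,1])^a\big).\tag{2}
$$

Write $\Phi(Q)$ for the integral of the bracket over $Q$, and $\Phi=\Phi([0,1])$.

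**Lemma 4.1:** There is a constant $C_*$, independent of $\Lambda$, such that $\int_0^1y\ge-C_*\Phi$ for all admissible processes.

**Proof:** Let $Q$ be a dyadic interval of length $h$ with

$$
\Phi(Q)\le(2h)^{2k+1}.\tag{3}
$$

Hölder's inequality gives

$$
\int_Q\operatorname{dist}(w,[0,1])\le Ch^{1+2k/a}\le Ch^2,\qquad h^{k-1}\int_Q|v|\le Ch^{2k}.
$$

So $e=\xi-\bar\xi$ satisfies $|e(t)-e(t')|\le|t-t'|+Ch^2$ on $Q$. Put $H=\max_Q|e|$. Either $H\le4Ch^2$, or $|e|\ge H/2$ on an interval of length $\min(h/2,H/4)$. In the second case (3) gives $H^a\min(h,H)\le Ch^{2k+1}$. In both cases $H\le Ch^{1+2\eta}$.

Take $l$ from Lemma 3.2 with $c_0=1$. Each of the $2^l$ parts of $Q$ has length $2^{-j}=2^{-l}h$ and begins with an interval $S\subset A_j$ of length $2^{-j(1+\eta)}$. Therefore

$$
\int_S|w|\le\int_Sw+Ch^2\le\int_S\bar w+2H+Ch^2\le C|S|h^\eta .
$$

By the constraint, $S$ contains a point where $y\ge-Ch^{2M\eta}\ge-Ch^{2k}$. Lemma 3.2 now yields

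$$
\int_Qy\ge-C|Q|^{2k+1}.\tag{4}
$$

If $\Phi\ge1$, the lemma follows from $|y|\le\Phi^{1/2}$. Otherwise bisect $[0,1]$ repeatedly, and stop at $Q$ when $\Phi(Q)\ge|Q|^{2k+1}$ or $|Q|=2^{-i}$. Each final interval satisfies (3), because its parent was not stopped. Summing (4) gives $\int_0^1y\ge-C\Phi-C2^{-2ki}$. Let $i\to\infty$. ∎

**Theorem 4.2:** Let $r+\alpha<2k$ and $\Lambda>C_*$. The problem defined by (2) has controllable linear dynamics, a polynomial constraint and $L\in C^{r,\alpha}$. It has a unique global minimizer. Along it, $\bar g<0$ a.e. and (E) fails on $[0,1]$. There is a multiplier with $\lambda_0=1$, $\lambda=0$ and $z=0$ whose pure charge has trace $m$.

For $k=r=1$ the dynamics are $\dot x=u$ in $\mathbb R^2$, and any $\alpha<1$ is allowed.

**Proof:** By Lemma 4.1, $J\ge(\Lambda-C_*)\Phi$. The process with $v=0$ and $w=\bar w$ is admissible, has $J=0$, and is the only one with $\Phi=0$. So it is the unique global minimizer.

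Along it, $\bar g=-\bar w^{2M}<0$ and $\bar L_y=1$, while the other partial derivatives of $L$ vanish. Lemma 3.1 and the equation $\lambda_\xi=0$ in (E) show that (E) fails on $[0,1]$.

Let $\zeta$ be a weak* cluster point in $(L^\infty)^*$ of the densities $1_{A_j}/m(A_j)$. Its trace is $m$, since these densities have mean one and period $2^{-j}$. For every $\delta>0$ it is concentrated on $\{\bar w\le\delta\}$, whose measure tends to zero with $\delta$. Hence $\zeta$ is pure and satisfies (CS). With $\lambda_0=1$, $\lambda=0$ and $z=0$, condition (SC) holds and (SE) reduces to $0=dt-d\mu$. ∎

## V. AN EXAMPLE WITH POLYNOMIAL DATA

With polynomial data the exceptional set must be generated by the problem itself. We use excursions from a singular state, as in [11], and oscillations that test integrality, as in [10].

Fix an even integer $N\ge1000$. For odd $q\ge1$ and $p\in\mathbb Z$, let $I(p,q)$ be the open interval with centre $p/q$ and radius $r_q=1/(Nq^4)$. Put

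$$
K=[0,1]\setminus\bigcup_{p,q}I(p,q),\qquad d(t)=\operatorname{dist}(t,K).
$$

Then $K\subset[1/N,1-1/N]$, and $m(K)\ge1-\sum_q2qr_q\ge1-3/N$.

**Lemma 5.1:** Any two intervals $I(p,q)$ are nested or disjoint. Moreover, for $t\in K$ and $0<h\le1/N$,

$$
m(K\cap[t-h,t+h])\ge h/2,\qquad m\{0<d<h\}\le Ch^{1/3}.\tag{5}
$$

**Proof:** Concentric intervals are nested. So let $q\le q'$ and $p/q\ne p'/q'$, and let $e$ be an endpoint of $I(p,q)$. If $q'\le Nq^3/2$, then

$$
|e-p'/q'|\ge\frac1{qq'}-r_q\ge\frac1{2qq'}.
$$

Otherwise, observe that $e=(Npq^3\pm1)/(Nq^4)$ has an odd numerator and an even denominator. Hence $e\ne p'/q'$, and

$$
|e-p'/q'|\ge\frac1{Nq^4q'}\ge\frac1{2q'^3}.
$$

In both cases $I(p',q')$ lies at distance at least $1/(4q'^3)$ from $e$. This proves the first claim. The maximal intervals, which we call *gaps*, are thus the components of the union.

Among the gaps meeting $[t-h,t+h]$, take one of least denominator. It lies on one side of $t$. Any other such gap is within $2h$ of it, so its denominator satisfies $q\ge q_0:=(8h)^{-1/3}$. The total length of these other gaps is at most

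$$
\sum_{q\ge q_0}(2hq+2)\,2r_q\le\frac{72h}N\le\frac h2 .
$$

This gives the first inequality in (5). The second follows from

$$
m\{0<d<h\}\le\sum_q2(q+1)\min(r_q,h)\le\sum_q2(q+1)r_q^{2/3}h^{1/3}.\qquad∎
$$

On a gap $I(p,q)$ we have $d(t)=r_q-|t-p/q|$. In particular $d\le1/N=d(0)$.

We now define the problem. Besides (1), with $k\ge4$ even, there are real states $\rho,P_1,P_2,s_1,s_2$ and complex states $Z_0,Z_1,Z_2$. A complex variable counts as two real ones. The derivatives of $\rho$, $P_j$ and $Z_j$ are controls. The control vector $u$ also contains real controls $v,w,\sigma_0,\sigma_+,\sigma_-$ and complex controls $D_1,D_2$. The remaining equations and initial values are

$$
\dot s_1=\rho,\quad\dot s_2=w,\quad s_1(0)=-\int_0^1d,\quad s_2(0)=-m(K),
$$

$$
\rho(0)=1/N,\qquad P_j(0)=0,\qquad Z_j(0)=N^{-3}.
$$

The system consists of independent chains of integrators, so it is controllable.

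For $\rho\ne0$ we use the abbreviations

$$
n_0=1,\qquad n_j=P_j/\rho^2\ \ (j=1,2),\qquad e_j=Z_j/\rho^3\ \ (j=0,1,2),
$$

$$
F_\pm=N\hat q^{\,3}\big(\hat q\rho\pm(\hat qt-n_1)\big)-1,\qquad\text{where }\hat q=2n_2+1 .
$$

Consider the expressions

$$
\begin{gathered}
\dot n_j,\qquad\rho(e_j-1)-D_j(e_0-1)\qquad(j=1,2),\\
\dot e_j-in_j\rho^{-2}e_j\quad(j=0,1,2),\qquad|e_0|^2-1,\qquad F_\pm+\sigma_\pm^2 .
\end{gathered}\tag{6}
$$

After multiplication by $\rho^9$ they become polynomials in $(t,x,u)$ that vanish when $\rho=0$. Let $R$ be the vector formed by these polynomials and by

$$
v,\qquad\rho w,\qquad w+\dot\rho^2-1,\qquad|u|^2-16 .
$$

Define

$$
\begin{aligned}
g&=(|u|^2-16)^{2k}-w^4-\rho^k-y,\\
L&=w^2y+\Lambda\big(2s_1\rho+2s_2w+|R|^2\big).
\end{aligned}\tag{7}
$$

For an admissible process define $\varepsilon\ge0$ by $\varepsilon^2=|s(1)|^2+\int_0^1|R|^2$. Then

$$
J+\Lambda|s(0)|^2=\int_0^1w^2y+\Lambda\varepsilon^2 .\tag{8}
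$$

**Lemma 5.2:** Every admissible process has $|u|\le5$ a.e. Some admissible process has $\varepsilon=0$.

**Proof:** With $U=\|u\|_\infty$, the constraint gives $(U^2-16)^{2k}\le U^4+(1+U)^k+U$. This is false for $U\ge5$, because then $U^2-16\ge U+4$.

For the second claim take $\rho=d$, $w=1_K$ and $v=0$. On $K$ let $P_j$, $Z_j$, $D_j$ and $\sigma_\pm$ vanish. On a gap $I(p,q)$ put

$$
n_1=p,\qquad n_2=\frac{q-1}2,\qquad e_j(t)=\exp\Big(in_j\int_{p/q}^t\rho^{-2}\Big).
$$

There $0\le\rho n_j\le1/N$. So $P_j$ and $Z_j$ have derivatives bounded by one, and they tend to zero at $K$. They are therefore $1$-Lipschitz on $[0,1]$.

Since the $n_j$ are integers, $|e_j-1|\le n_j|e_0-1|$. Also $-2\le F_\pm\le0$. Hence the expressions (6) can be made zero with $|D_j|\le1$ and $\sigma_\pm=\sqrt{-F_\pm}$.

The squares of the controls other than $\sigma_0$ sum to at most $13$. Choose $\sigma_0\ge0$ so that $|u|=4$. As $\dot\rho^2=1-1_K$ a.e., we obtain $\varepsilon=0$ and $g=-1_K-d^k\le0$. ∎

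The next lemma shows that a process with small $\varepsilon$ must reproduce $K$, at a Hölder rate.

**Lemma 5.3:** There is an absolute constant $\kappa\in(0,1/12]$ such that all admissible processes with sufficiently small $\varepsilon$ satisfy

$$
\|\rho-d\|_\infty+\int_K|1-w|\le C\varepsilon^\kappa .
$$

**Proof:** We use an elementary inequality. If $\varphi$ is Lipschitz on an interval $S$ and $I=\int_S\varphi^+$, then

$$
\max_S\varphi\le4I/|S|+2(I\operatorname{Lip}\varphi)^{1/2}.\tag{9}
$$

Fix $t_0$ with $0<\delta:=\rho(t_0)\le2/N$. Call a quantity *small* if its modulus is at most $C\varepsilon^{1/2}\delta^{-b}$ for an absolute exponent $b\ge0$.

Let $S\subset[0,1]$ be an interval of length $\delta/10$ with endpoint $t_0$. On $S$ we have $\delta/2\le\rho\le3\delta/2$. The functions $n_j$, $e_j$ and their derivatives are bounded there by $C\delta^{-4}$. Each expression in (6) has $L^1(S)$ norm at most $C\varepsilon\delta^{-9}$. By (9), the positive parts of

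$$
\big||e_0|^2-1\big|,\qquad\rho|e_j-1|-5|e_0-1|,\qquad F_\pm\tag{10}
$$

are small at every point of $S$.

Put $\theta(t)=\int_{t_0}^t\rho^{-2}$. By (6), $n_j(t)-n_j(t_0)$ is small on $S$. Integrating the derivative of $e_j\exp(-in_j(t_0)\theta)$, we find that

$$
e_j(t)-e_j(t_0)\exp\big(in_j(t_0)\theta(t)\big)\quad\text{is small on }S.\tag{11}
$$

The interval $\theta(S)$ has length at least $2/(45\delta)\ge N/45>4\pi$. So there are $t_1,t_2\in S$ with $\theta(t_2)-\theta(t_1)=2\pi$ at which $e_0(t_0)\exp(i\theta)$ is real and nonnegative. By (10) and (11), $e_0-1$ is small at both times. By (10), so are $e_1-1$ and $e_2-1$.

Now (11) shows that $\exp(2\pi in_j(t_0))-1$ is small. Hence $n_1(t_0)$ and $n_2(t_0)$ are at small distance from integers $p$ and $p'$. Put $q=2p'+1$, and substitute these integers in the bound for $F_\pm(t_0)$. We get

$$
Nq^4\big(\delta+|t_0-p/q|\big)\le1+\text{small}.
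$$

As $q$ is odd, $d(t_0)\ge r_{|q|}-|t_0-p/q|$. Consequently

$$
\rho(t_0)-d(t_0)\le\min\{\delta,\,C\varepsilon^{1/2}\delta^{-b}\}\le C\varepsilon^{\kappa_1},\qquad\kappa_1=\frac1{2b+2}.
$$

Since $\rho(0)=1/N$ and $d\le1/N$, the function $\rho$ cannot reach $2/N$ when $\varepsilon$ is close to zero. Thus $\rho\le d+C\varepsilon^{\kappa_1}$ on all of $[0,1]$.

Next, $|\int(\rho-d)|=|s_1(1)|\le\varepsilon$. So $\int(d-\rho)^+\le C\varepsilon^{\kappa_1}$, and (9) gives

$$
\|\rho-d\|_\infty\le\gamma:=C\varepsilon^{\kappa_1/2}.
$$

If $\varepsilon=0$, then $\rho=d$ and $w=1-\dot\rho^2=1_K$, and we are done. Otherwise, $\rho\ge\gamma$ on $\{d\ge2\gamma\}$. The bound $\|\rho w\|_2\le\varepsilon$ and (5) then give

$$
\int_{[0,1]\setminus K}|w|\le\varepsilon/\gamma+C\gamma^{1/3}\le C\varepsilon^{\kappa_1/6}.
$$

Finally, $|\int w-m(K)|=|s_2(1)|\le\varepsilon$ and $\int(w-1)^+\le\int|w+\dot\rho^2-1|\le\varepsilon$. The lemma follows with $\kappa=\kappa_1/6$. ∎

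Since $\kappa$ does not depend on $k$, we may now fix an even $k\ge10/\kappa$.

**Lemma 5.4:** There is a constant $C_*$, independent of $\Lambda$, such that $\int_0^1w^2y\ge-C_*\varepsilon^2$ for all admissible processes.

**Proof:** We have $|y|\le\varepsilon$ and $|w|\le5$, so only positive $\varepsilon$ close to zero need be considered. Put $h=\varepsilon^{\kappa/5}$. Then $h^k\le\varepsilon^2\le h^{24}$, and the bound in Lemma 5.3 is $Ch^5$.

Take a maximal $2h$-separated subset $\{t_i\}$ of $K$. Let $Q_i$ consist of the points within $3h$ of $t_i$ for which $t_i$ is a nearest point of this subset. The intervals $Q_i$ do not overlap, they cover $\{d\le h\}$, and $Q_i\supset[t_i-h,t_i+h]$.

Outside their union $\rho\ge h/2$. The integral of $w^2|y|$ over that part is therefore at most $4\varepsilon^3h^{-2}\le4\varepsilon^2$.

Fix $Q=Q_i$. On it $|\rho|\le4h$. From $w^2\ge1-2|1-w|$ and (5) we get $\int_Qw^2\ge h/4$. Hence $\omega=w^2/25$ has mean at least $1/600$ on $Q$. Take the corresponding $l$ from Lemma 3.2, and an odd $q\in[2^l/h,\,2^l/h+2]$.

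Each of the $2^l$ parts of $Q$ contains an interval of length $r_q\ge ch^4$ centred at some $p/q$. On this interval $d\ge r_q/2$, and so $\rho\ge r_q/4$. As $\|\rho w\|_2\le\varepsilon$, the interval contains a point where the constraint holds and $w^2\le C\varepsilon^2h^{-12}$. At that point

$$
y\ge-w^4-\rho^k\ge-C\varepsilon^4h^{-24}-Ch^k\ge-C\varepsilon^2 .
$$

Also $|Q|^{k-1}\int_Q|v|\le Ch^k\le C\varepsilon^2$. Lemma 3.2 gives $\int_Qw^2y\ge-C|Q|\varepsilon^2$, and we sum over $i$. ∎

We collect these facts in the following theorem.

**Theorem 5.5:** Let $\Lambda>C_*$ be an integer. The problem defined by (7) has controllable linear dynamics, and $L$ and $g$ are polynomials with integer coefficients. Global minimizers exist, and each of them has the following properties.

1. We have $\bar g<0$ a.e. on $[0,1]$, and $\bar g=-1$ a.e. on $K$.
2. The system (E) fails on $K$, where $m(K)\ge1-3/N$.
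3. Every multiplier is normal and has $z=0$. When $\lambda_0=1$, its costate is uniquely determined and Lipschitz, and the trace of its pure charge is Lebesgue measure restricted to $K$.

**Proof:** By (8) and Lemmas 5.2 and 5.4, the global minimizers are exactly the admissible processes with $\varepsilon=0$. They satisfy $R=0$, $\rho=d$, $w=1_K$ and $y=0$. Thus $\bar g=-1_K-d^k$, which gives the first claim.

Along a minimizer, the only partial derivatives of $L$ that can be nonzero are

$$
\bar L_y=1_K,\quad\bar L_\rho=2\Lambda s_1,\quad\bar L_w=2\Lambda s_2,\quad\bar L_{s_1}=2\Lambda\rho,\quad\bar L_{s_2}=2\Lambda w .
$$

Consider the times in $K$ at which (E) holds. Almost everywhere on this set, Lemma 3.1 gives $\lambda_0=0$ and $\lambda_{y_j}=0$. The second equation of (E) then annuls the costates of $\rho$, $P_j$, $Z_j$ and $s_2$. Finally $\lambda_{s_1}=-\dot\lambda_\rho=0$ almost everywhere on the set. This proves the second claim.

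Now take any multiplier. By (CS), $z=0$ and the trace $\mu$ is carried by $K$. By (SC), $\lambda_{y_k}=0$ a.e. Using (SE) successively, all $\lambda_{y_j}$ vanish on $(0,1]$. The $y_1$-component of (SE) therefore reads $d\mu=\lambda_01_K\,dt$ on $(0,1]$. This also holds at $0$, since $0\notin K$. By (NT), $\lambda_0>0$.

The remaining components of (SC) and (SE) give $\lambda_{s_j}=-2\Lambda\lambda_0s_j$, and all other costates vanish. ∎

## VI. RECOVERING THE CLASSICAL EQUATIONS

We now let $f=u$, assume that $g$ is a polynomial, and write $p=(t,x)$. We need a real version of Teissier's idealistic Bertini theorem [13], and we include its proof.

**Lemma 6.1:** Given $U>0$, the space of points $p$ has a finite partition into analytic manifolds $\Sigma$ with the following property. Locally on each $\Sigma$, for $|u|\le U$ and unit vectors $\tau\in T_p\Sigma$,

$$
|g_p(p,u)\tau|\le C\big(|g(p,u)|+|g_u(p,u)|\big).
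$$

**Proof:** Let $\Sigma$ be a connected semialgebraic analytic manifold, and let $\Theta(p)\in[0,\infty]$ be the best constant at $p\in\Sigma$. The function $\Theta$ is semialgebraic. It suffices to show that it is not infinite on a nonempty open set. For then it is finite and continuous off a relatively closed semialgebraic set of smaller dimension, which we partition by induction.

Suppose that $\Theta=\infty$ on a semialgebraic chart with coordinate $\sigma$. Choose a semialgebraic map $u(\sigma,s)$, $0<s<1$, with $|u|\le U$ and

$$
|g|+|g_u|<s|g_\sigma|.
$$

We apply Puiseux's theorem with parameters [9] to this bounded semialgebraic map. It gives an integer $j$ such that, after shrinking the chart, $u(\sigma,s^j)$ extends analytically across $s=0$.

The function $G(\sigma,s)=g(\sigma,u(\sigma,s^j))$ is then either zero, or a power of $s$ times an analytic function that is nonzero at some $(\sigma_0,0)$. In either case $|\partial_\sigma G|\le C|G|$ at some $\sigma_0$, for small $s$. The chain rule gives $|g_\sigma|\le C(|g|+|g_u|)$ there, a contradiction. ∎

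The next hypothesis is the analogue of requiring a nonzero gradient for a pure state constraint.

**(H)** For almost every $t$ there is a vector $\nu$ such that $g_x(t,\bar x(t),u)\nu<0$ whenever $(t,\bar x(t),u)$ is a phase point.

Recall that $\bar u$ is *approximately differentiable* at $t_0$ if it is differentiable there along a set of density one.

**Theorem 6.2:** Let $f=u$, let $L\in C^{1,1}$, and let $g$ be a polynomial. Let $(\bar x,\bar u)$ be a $W^{1,1}$-local minimizer that satisfies (H) and $\bar g<0$ a.e. Then every multiplier satisfies (E) at almost every point of approximate differentiability of $\bar u$.

**Proof:** Since $z=0$, we have $\lambda=-\lambda_0\bar L_u$ a.e. The case $\lambda_0=0$ is trivial, so let $\lambda_0=1$. Put $p(t)=(t,\bar x(t))$, and apply Lemma 6.1 with $U=\|\bar u\|_\infty+1$.

Almost every point $t_0\in(0,1)$ of approximate differentiability has the following properties:

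- (H) holds at $t_0$, and $\bar g(t_0)<0$;
- $\lambda$ is differentiable at $t_0$;
- $t_0$ is a density point of $\{t:p(t)\in\Sigma\}$, where $\Sigma$ contains $p_0=p(t_0)$.

Fix such a point, and suppose that $a:=\dot\lambda(t_0)+\bar L_x(t_0)\ne0$. We construct a better arc with the same endpoints. Adding $\lambda(t_0)u$ to $L$ does not affect this comparison. So we may assume that, outside a null set,

$$
\bar L_u(t)=-\dot\lambda(t_0)(t-t_0)+o(|t-t_0|).\tag{12}
$$

Choose a set $B$ of density one at $t_0$ on which $p(t)\in\Sigma$ and $|\bar u(t)-\bar u(t_0)|\le C|t-t_0|$. For $\ell\downarrow0$ put

$$
I=[t_0,t_0+\ell],\quad W=[t_0-\ell,t_0+2\ell],\quad D=W\setminus B,\quad\delta=m(D)+\ell^2 .
$$

Then $\delta=o(\ell)$.

*Step 1: rearrangement.* For $r\in B\cap I$, run the controls of $I$ in a new order: first those of $D\cap[t_0,r]$, then those of $B\cap I$, and then those of $D\cap(r,t_0+\ell]$. Within each group the order is kept. The endpoints do not change, and $B\cap I$ becomes an interval $[\tau_0,\tau_1]$ of length $\ell-O(\delta)$.

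We continue to label each instant by its original time $t$, and denote by $\tilde p(t)$ its new time and state. Outside $I$ we have $\tilde p=p$. Put

$$
\psi_r(s)=m(B\cap I)\,1_{\{s>r\}}-m(B\cap[t_0,s]),\qquad\dot p_0=(1,\bar u(t_0)).
$$

Then

$$
\begin{aligned}
\tilde p(s)-p(s)&=\psi_r(s)\dot p_0+O(\ell^2)&&(s\in D\cap I),\\
\tilde p(t)-p(t)&=\int_t^r1_D\,\dot p=O(\delta)&&(t\in B\cap I).
\end{aligned}
$$

By Taylor's formula and Fubini's theorem, the cost changes by

$$
\int_{D\cap I}\psi_r(s)\big[L_p(p_0,\bar u(s))\dot p_0-L_p(p_0,\bar u(t_0))\dot p(s)\big]ds+O(\delta\ell^2),
$$

uniformly in $r$. For each $s$, the mean of $\psi_r(s)$ over $r\in B\cap I$ is zero. We fix an $r$ for which the integral is nonpositive.

*Step 2: a bound on the violation of the constraint.* Take analytic coordinates $(\sigma,\chi)$ near $p_0$ with $\Sigma=\{\chi=0\}$. The function $\chi(p(t))$ vanishes on $B$, so its derivative vanishes a.e. there. Hence $\chi(p(t))=O(\delta)$ on $W$.

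For $t\in D\cap[t_0,r]$ we have $\tilde p(t)=p_0+\int_{t_0}^t1_D\,\dot p$. Therefore

$$
\chi(\tilde p(t))-\chi(p(t))=\int_{D\cap[t_0,t]}\big(\chi_p(\tilde p)-\chi_p(p)\big)\dot p=O(\delta\ell).\tag{13}
$$

For $t\in D\cap(r,t_0+\ell]$ the same bound follows by integrating from $t_0+\ell$.

Where $\chi=O(\delta)$ and $|u|\le U$, Lemma 6.1 and Lipschitz continuity give

$$
|g_\sigma|\le C_0(|g|+|g_u|+\delta).
$$

For $t\in D\cap I$, keep $\chi=\chi(p(t))$ fixed and move $\sigma$ at unit speed along the segment from $\sigma(p(t))$ to $\sigma(\tilde p(t))$. At the same time, let $u$ start at $\bar u(t)$ and solve

$$
u'=-C_0\,g_u^T/(|g_u|+\delta).
$$

Along this path $g$ starts nonpositive and $g'\le C_0(|g|+2\delta)$. The final value $\tilde u(t)$ is measurable in $t$. By Gronwall's inequality and (13),

$$
|\tilde u(t)-\bar u(t)|\le C_1\ell,\qquad g(\tilde p(t),\tilde u(t))\le C_1\delta\ell .
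$$

On $D\setminus I$ put $\tilde u=\bar u$.

*Step 3: restoration of the constraint.* By (H) and compactness, there are $A,c>0$ such that $g_x\nu-A(|g|+|g_u|^2)\le-2c$ for $p$ near $p_0$ and $|u|\le U$. For small $\eta\ge0$ and small $e$, Taylor's formula then gives

$$
g(t,\,x+\eta\nu+e,\,u-A\eta g_u^T)\le2g^+-c\eta+C|e|,\tag{14}
$$

where $g^+$ and $g_u$ are evaluated at $(t,x,u)$.

Let $\eta(t)$ be a Lipschitz function that vanishes at the ends of $W$, equals $C_2\delta\ell$ on $I$, and is monotone on each side of $I$. We choose it with $\dot\eta=0$ a.e. on $D$ and $\dot\eta=O(\delta)$. In the order of Step 1, use the controls

$$
\begin{cases}
\tilde u-A\eta\,g_u(\tilde p,\tilde u)^T&\text{on }D,\\
\bar u+\dot\eta\nu&\text{on }(B\cap W)\setminus I,\\
\bar u+u_*&\text{on }B\cap I.
\end{cases}
$$

The constant $u_*=O(\delta)$ is chosen to preserve the state at the right end of $W$.

At an instant of $D$, the state now differs from that of Step 1 by $\eta\nu+e$. Up to sign, $e$ is the integral of the control corrections over the instants of $D$ that precede it, or over those that follow it. We use the former before $\tau_0$ and the latter after $\tau_1$. Thus

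$$
|e|\le C\delta\eta\ \text{ on }D\setminus I,\qquad|e|\le C_1\delta\ell+C\delta\eta\ \text{ on }D\cap I .
$$

By (14), the constraint holds on $D$ if we first take $C_2$ large and then $\ell$ small. It holds on $B\cap W$ because $\bar g(t_0)<0$.

Relative to Step 1, the controls have changed by $O(\ell)$ on $D$ and by $O(\delta)$ elsewhere. The states have changed by $O(\delta\ell)$. By (12), $L_u=O(\ell)$ at all points involved. So these corrections cost $O(\delta\ell^2)$. We have obtained an admissible process of cost at most $J(\bar x,\bar u)+o(\ell^3)$.

*Step 4: descent.* On $[\tau_0,\tau_1]$ the new process stays within $O(\ell)$ of $(p_0,\bar u(t_0))$, where the constraint is inactive. Its time, state and control differ from those of the corresponding original instant by $O(\delta)$. By (12), at the new time $\tau$ we have

$$
L_u=-\dot\lambda(t_0)(\tau-t_0)+o(\ell),\qquad L_x=\bar L_x(t_0)+O(\ell).
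$$

Add $-\gamma(\tau-\tau_0)(\tau_1-\tau)a^T$ to the state on this interval, where $\gamma>0$. The process remains admissible for small $\ell$. Integration by parts shows that the cost changes by at most

$$
-\tfrac16\gamma|a|^2\ell^3+C\gamma^2\ell^3+o(\ell^3).
$$

For a small fixed $\gamma$, and all small $\ell$, the total cost is therefore below $J(\bar x,\bar u)$. These arcs tend to $\bar x$ in $W^{1,1}$, a contradiction. ∎

Approximate differentiability holds almost everywhere if $\bar u$ has bounded variation or takes countably many values. If $L\in C^2$ and a normal multiplier exists, it also holds at almost every time where $\bar L_{uu}$ is invertible. This follows by applying the implicit function theorem to (SC).

Both examples satisfy (H), since $g_y=-1$. The control in Section IV takes countably many values. The control built in Lemma 5.2 is constant a.e. on $K$ and smooth near almost every other time. So both are approximately differentiable almost everywhere. Consequently, Theorem 6.2 becomes false if $C^{1,1}$ is replaced by $C^{1,\alpha}$ for any $\alpha<1$. It also becomes false for general controllable linear dynamics, even when $L$ is a polynomial.

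## VII. FUTURE WORK

We have seen that the pure charge of [2] can change the adjoint equation at almost every time, although the constraint is inactive almost everywhere. Several questions remain.

The chain of integrators in Section V is long, and the minimizers there are not unique. It would be interesting to find the shortest chain that allows a polynomial example. We also do not know whether approximate differentiability can be dropped from Theorem 6.2. Finally, (12) uses inactivity at almost all nearby times. Whether the theorem holds on the inactive set of a minimizer that is active elsewhere is left open.
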